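\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{array,tabularx}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dfc}{def}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\cA}{\mathcal A}
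\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}

\title{Support Gaps under Replenishment: A Regret Trichotomy for\\ Network Revenue Management with Continuous Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In network revenue management with finitely many request types and reward densities bounded above and below, regret against the prophet is $O((\log T)^2)$ when all capacity is available at the start. A support gap makes this order tight. We study the same demand model when the initial stock is zero and capacity arrives over time. Supply and demand are i.i.d.\ with a known law, and we assume that net supply fluctuates in every direction in which the optimal fluid prices can vary. The polytope of optimal prices then places each instance in one of three classes. If no two distinct optimal price vectors are ordered coordinatewise, regret remains $O((\log T)^2)$. Otherwise it is exactly of order $T^{1/4}$ or exactly of order $T^{1/2}$, and a sign test on the facets of the polytope decides which. In particular, pacing the budget of the critical two-uniform multi-secretary instance raises its regret from $\Theta((\log T)^2)$ to $\Theta(T^{1/4})$. If the gap-facing densities vanish with exponent $\beta$ and no other threshold has thinner mass, the middle rate becomes $T^{(\beta+1)/(2\beta+4)}$.
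\end{abstract}

\section{Introduction}\label{sec:intro}

In network revenue management with replenishment, a seller starts with no stock. In each of $T$ periods she receives a supply of $m$ resources and sees one request, which offers a reward for a bundle of them. She must answer immediately and cannot use stock that has not yet arrived. A prophet faces the same constraints but knows all supplies and requests in advance. The regret is the difference between the expected rewards of the prophet and of the best online policy.

When all capacity is available at time zero, the worst-case effect of degeneracy is known. \citet{JMZ2025} prove $O((\log T)^2)$ regret for every network with finitely many bundles and reward densities bounded away from zero, whether or not the fluid dual has a unique solution. \citet{Zhang2026a} proves that this order is attained with one resource. His instance is a multi-secretary problem whose values are a mixture of two separated uniform distributions, with capacity $\lfloor qT\rfloor$, where $q$ is the mass of the upper component. Every price in the support gap is then an optimal dual solution. Without a gap the order is $\log T$ \citep{Lueker1998,Bray2024}, so the gap costs one logarithmic factor.

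Less is known under replenishment. \citet{ChenEtAl2026} obtain polylogarithmic regret under nondegeneracy assumptions and give a degenerate finite-support instance with regret $\Omega(\sqrt T)$. These results do not say which degenerate instances are hard, or whether any rate lies between the two extremes.

We answer both questions for continuous rewards, assuming a known i.i.d.\ law and a nondegenerate noise (Assumption~\ref{ass:noise}). Let $D$ be the polytope of optimal fluid prices. Consider the directions parallel to $D$ in which no price decreases. They form a polyhedral cone. Call a facet of $D$ an \emph{exit} for such a direction if moving in that direction leaves $D$ through the facet. Each instance belongs to one of the three classes in Table~\ref{tab:summary}.

The last column of the table allows mass of order $\eps^{\beta+1}$ within distance $\eps$ of a gap (Assumption~\ref{ass:edge}). We write
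\[
 G_0(T):=(\log T)^2,\qquad
 G_\beta(T):=T^{\frac{\beta}{2\beta+2}}(\log T)^{\frac{\beta+2}{2\beta+2}}\quad(\beta>0).
\]
For one gapped resource without replenishment, $G_\beta(T)$ is the worst-case order over capacities \citep{BKK2024,Zhang2026a}.

\begin{table}[ht]
\centering
\caption{Regret under replenishment, given Assumptions~\ref{ass:edge} and~\ref{ass:noise}.}
\label{tab:summary}
\small
\begin{tabularx}{\textwidth}{l >{\raggedright\arraybackslash}X l l l}
\toprule
Class & Optimal prices & Theorems & Bounded densities & Exponent $\beta$\\
\midrule
A & No two are ordered & \ref{thm:upper} & $O((\log T)^2)$ & $O(G_\beta(T))$\\[1mm]
B & Two are ordered, and each extreme direction has one exit & \ref{thm:upper}, \ref{thm:lowerB} & $\Theta(T^{1/4})$ & $\Theta\bigl(T^{\frac{\beta+1}{2\beta+4}}\bigr)$\\[1mm]
C & Some extreme direction has several exits & \ref{thm:C} & $\Theta(T^{1/2})$ & $\Theta(T^{1/2})$\\
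\bottomrule
\end{tabularx}
\end{table}

Thus, for bounded densities, polylogarithmic regret is attainable exactly when the optimal prices form an antichain. Uniqueness of the prices is not needed. When the antichain condition fails, the only possible exponents are $1/4$ and $1/2$, however large the network is.

The intermediate rate already occurs with one resource and deterministic supply. Take the instance of \citet{Zhang2026a}, and allow at most $\lfloor qt\rfloor$ acceptances by every time $t$ instead of only by time $T$. Its regret becomes $\Theta(T^{1/4})$. Such critical supply rates arise naturally: if supply is bought at any unit cost inside the gap, the fluid-optimal purchase rate is exactly $q$.

\subsection{Where the intermediate rate comes from}\label{subsec:idea}

Consider the paced two-uniform instance. If the seller accepts exactly the upper component, her stock is a centered random walk. To keep it nonnegative, she must reject on the order of $\sqrt T$ upper-component requests. The prophet knows the required number. He spreads the rejections out and applies them to values very close to the edge of the gap.

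The online seller learns the required number only as the walk reaches new minima. Suppose she stays $b$ rejections ahead of what has been necessary so far. About $b$ of them then turn out to be superfluous, and each loses the width of the gap. On the other hand, the walk can fall by $b$ in $b^2$ periods, so her rejections come in bursts of rate $1/b$. Each rejected value therefore lies about $1/b$ above the edge. Her total excess loss is about
\[
 b+\frac{\sqrt T}{b},
\]
which is smallest at $b=T^{1/4}$.

Two steps turn this heuristic into a theorem for networks. For the upper bound, we construct a target inventory that is optimal to first order on every typical path. We track it with an accuracy that adapts to the distance from a shortage, which avoids logarithmic losses. For the lower bound, we must estimate the prophet's value to within a small multiple of $T^{1/4}$, and no order-statistic formula is available. We use finitely many copies of our own online policy, each betting on the total size of a shortage. The prophet does at least as well as the copy that bets correctly.

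\subsection{Additional related literature}\label{subsec:related}

With initial capacity and finitely many reward values, regret is bounded \citep{ArlottoGurvich2019,VeraBanerjee2021}. \citet{BKK2024} introduced the exponent $\beta$ and the principle of acting conservatively near a gap. Our rule for spending surplus stock is a polyhedral form of that principle. From \citet{Zhang2026a} we take the gapped instance and the separation of the dual objective into an affine part and a convex residual that vanishes on the gap. His lower bounds use Bellman certificates, whereas ours use a pathwise price inequality. \citet{Zhang2026b} studies a different source of polynomial regret, namely continuously distributed consumption.

Safety buffers for a replenished budget appear in \citet{AoEtAl2024}. \citet{LingEtAl2026} study order fulfillment with replenishment, and \citet{Bray2026} studies the prophet benchmark for reusable resources. \citet{ArlottoEtAl2026} show that the prophet gap can be of order $\sqrt T$ when request types disappear over time. The trade-off between a buffer and a convex control cost is familiar from dynamic pricing of queues, where it gives a cube-root loss against the fluid benchmark \citep{KimRandhawa2018}. It also appears in the smooth tracking of Brownian paths \citep{LifshitsSetterqvist2015}.

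Our first-order analysis uses classical heavy-traffic ideas. Projecting out costless displacements is the workload reduction of \citet{HarrisonVanMieghem1997}. The single-exit condition is the sign pattern under which polyhedra have least elements \citep{CottleVeinott1972}. The resulting least control is an oblique reflection as in \citet{HarrisonReiman1981}; see also \citet{Yang1993}. These tools describe the scale $\sqrt T$. The main work here is to determine the regret that remains once the terms of that scale cancel.

\subsection{Organization}\label{subsec:org}

Section~\ref{sec:model} gives the model and the three classes. Section~\ref{sec:framework} develops the pathwise tools. Section~\ref{sec:upper} constructs the policy for classes A and B. Sections~\ref{sec:lowerB} and~\ref{sec:C} prove the lower bounds for classes B and C. Appendix~\ref{app:walk} contains three random-walk estimates.

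\section{Model setup}\label{sec:model}

The data $(R_t,j_t,V_t)$, $t\ge1$, are i.i.d.\ with a known law. The supply $R_t\in\R^m_+$ is bounded, and its mean $\rho$ has positive coordinates. The type $j_t$ takes finitely many values, with probabilities $\lambda_j>0$. A request of type $j$ consumes $a_j\in\R^m_+$. Its reward $V_t$ has a continuous distribution function $F_j$ that is strictly increasing on its support $[\underline V_j,\overline V_j]\subset[0,\infty)$. Different types may share a bundle, so support gaps are allowed.

A decision sequence $x\in\{0,1\}^T$ earns $\sum_tV_tx_t$ and has inventory
\[
 X_t:=\sum_{t'\le t}(R_{t'}-a_{j_{t'}}x_{t'}).
\]
It is \emph{feasible} if $X_t\ge0$ for all $t\le T$. It is \emph{online} if $x_t$ is measurable with respect to $\cF_t$, the information in the first $t$ data points and an independent random seed. The horizon is known. We define
\[
 \Reg(T):=\E\max_{x\text{ feasible}}\sum_tV_tx_t-\sup_{x\text{ feasible, online}}\E\sum_tV_tx_t .
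\]

Let $D$ be the set of minimizers over $p\ge0$ of the fluid dual
\[
 \Phi(p):=\rho\cdot p+\E(V_1-a_{j_1}\cdot p)^+ .
\]
It is nonempty and compact because $\rho>0$. Fix $p^0$ in its relative interior, and let $L$ be the linear span of $D-p^0$. Put $\tau_j:=a_j\cdot p^0$, and let $\bar\tau_j$ be the point of $[\underline V_j,\overline V_j]$ nearest to $\tau_j$. The \emph{baseline} decision and its net supply are
\[
 x^0_t:=\1\{V_t>\tau_{j_t}\},\qquad \xi_t:=R_t-a_{j_t}x_t^0 .
\]
Lemma~\ref{lem:dual} shows that $D$ is a polytope. Its proof also shows that $\bar\tau_j$ and, almost surely, $\xi_t$ do not depend on the choice of $p^0$.

\begin{assumption}[Edge exponent]\label{ass:edge}
There are $\beta\ge0$ and $c,C>0$ such that the following holds for all $j$ and all small $\eps>0$. Each of $[\bar\tau_j-\eps,\bar\tau_j]$ and $[\bar\tau_j,\bar\tau_j+\eps]$ that lies in the support of $F_j$ has $F_j$-mass at least $c\eps^{\beta+1}$. If $a_j\cdot p$ is not constant on $D$, this mass is also at most $C\eps^{\beta+1}$.
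\end{assumption}

Densities bounded above and away from zero on their supports satisfy this assumption with $\beta=0$, for every $\rho$.

\begin{assumption}[Noise]\label{ass:noise}
$\Var(y\cdot\xi_1)>0$ for every nonzero $y\in L$.
\end{assumption}

This holds, for example, if the supply is independent of the request and has a nonsingular covariance matrix. Both assumptions are in force from now on, although the second is not used in class A. Set
\begin{equation}\label{eq:exponents}
 \theta:=\frac1{\beta+1},\qquad \gamma:=\frac{1-\theta}2,\qquad \nu:=\frac1{2(1+\theta)}=\frac{\beta+1}{2\beta+4},
\end{equation}
and abbreviate $G:=G_\beta(T)$. Then $\gamma<\nu<1/2$, and $T^\gamma\le G=o(T^\nu)$ for large $T$.

Write $P:=D-p^0$. The origin is interior to $P$ within $L$, so
\[
 P=\{y\in L: n_k\cdot y\le1\text{ for all }k\},
\]
with one outer normal $n_k\in L$ for each facet. Let $\cK:=L\cap\R^m_+$. Let $\cV$ contain one generator $v$ of each extreme ray of $\cK$, normalized by $v\cdot\1=1$. Facet $k$ is an \emph{exit} for $v$ if $n_k\cdot v>0$. Since $P$ is bounded, every $v\in\cV$ has an exit.

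\begin{definition}[The three classes]\label{def:classes}
The instance is in \emph{class A} if $\cK=\{0\}$, that is, if no two distinct points of $D$ are ordered coordinatewise. It is in \emph{class B} if $\cK\ne\{0\}$ and every $v\in\cV$ has exactly one exit. Otherwise it is in \emph{class C}.
\end{definition}

\begin{example}[Paced multi-secretary problem]\label{ex:secretary}
Take one resource and two types with unit consumption and $\overline V_1<\underline V_2$. Let $\lambda_2=q$ and $R_t\equiv q$. Feasibility means at most $\lfloor qt\rfloor$ acceptances by each time $t$. Here $D=[\overline V_1,\underline V_2]$ and $\Var\xi_1=q(1-q)$. The instance is in class B.
\end{example}

\begin{example}[Two resources]\label{ex:two}
Take equally likely bundles $(1,0)$, $(0,1)$ and $(1,1)$. The first two have rewards uniform on $[2,3]$, and the third has rewards uniform on $[l,l+1]$, where $l>0$. The two supplies are Bernoulli variables with a common mean, independent of each other and of the request. If the mean is $2/3$, then
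\[
 D=\{p\in[0,2]^2:p_1+p_2\le l\}.
\]
This is class C for $2<l<4$ and class B otherwise. If the mean is $1/2$ and $l=1$, then $D=\{p\ge0:p_1+p_2=3/2\}$, which is class A.
\end{example}

Constants $c,C,C_1,\ldots$ are positive and depend only on the instance, unless stated otherwise. The horizon is always taken sufficiently large. We use $|\cdot|$ for the Euclidean norm and write $\Delta U_t:=U_t-U_{t-1}$.

\section{Common pathwise framework}\label{sec:framework}

This section splits the loss of a decision sequence into a polyhedral cost and a friction term. It then minimizes the polyhedral cost in classes A and B.

\subsection{Moves and losses}\label{subsec:moves}

The function $\Phi$ is differentiable, with gradient $\kappa:=\E\xi_1$ at $p^0$. Optimality gives $\kappa\ge0$ and $\kappa\cdot p^0=0$. Call the resources in $I:=\{i:\kappa_i=0\}$ \emph{critical} and the others \emph{slack}. We restrict all resource vectors to the coordinates in $I$, except when discussing slack resources or feasibility. Then $W_t:=\xi_1+\dots+\xi_t$ is a centered random walk with bounded steps.

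A \emph{move} $\mu$ changes the inventory by $g_\mu$ and has a nominal cost $c_\mu\ge0$. The moves are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Move & Available when & $g_\mu$ & $c_\mu$\\
\midrule
Reject a type-$j$ request that the baseline accepts & $\tau_j<\overline V_j$ & $a_j$ & $\bar\tau_j-\tau_j$\\
Accept a type-$j$ request that the baseline rejects & $\tau_j>\underline V_j$ & $-a_j$ & $\tau_j-\bar\tau_j$\\
Write off one unit of resource $i$ & $i\in I$ & $-\ee_i$ & $p_i^0$\\
\bottomrule
\end{tabular}
\end{center}
The first two kinds are \emph{real} moves. Write-offs are only bookkeeping and may be fractional. The \emph{book inventory} $X^{\rm b}_t\le X_t$ is the inventory minus all write-offs so far.

\begin{lemma}[Prices and moves]\label{lem:dual}
Every $p\in D$ vanishes outside $I$, and $P=\{y\in\R^I:g_\mu\cdot y\le c_\mu\text{ for all }\mu\}$. For $z\in\R^I$,
\begin{equation}\label{eq:chi}
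 \chi(z):=\max_{y\in P}y\cdot z=\min\Bigl\{\sum_\mu c_\mu\omega_\mu:\ \omega\ge0,\ \sum_\mu\omega_\mu g_\mu=z\Bigr\}.
\end{equation}
The minimum is attained at some $\omega(z)$ with $\|\omega(z)\|_1\le C|z|$.
\end{lemma}

\begin{proof}
For $p\in\R^m_+$,
\[
 \Phi(p)-\Phi(p^0)=\kappa\cdot p+\sum_j\lambda_j\int_{\tau_j}^{a_j\cdot p}\bigl(F_j(u)-F_j(\tau_j)\bigr)\dd u .
\]
Every term is nonnegative. Hence $p\in D$ if and only if $p$ vanishes outside $I$ and $F_j(a_j\cdot p)=F_j(\tau_j)$ for all $j$. The latter condition requires $a_j\cdot p\le\bar\tau_j$ when $\tau_j<\overline V_j$, and $a_j\cdot p\ge\bar\tau_j$ when $\tau_j>\underline V_j$, and nothing else. Together with $p\ge0$, these are the stated inequalities. Equation~\eqref{eq:chi} is linear programming duality. A basic optimal solution satisfies the norm bound because there are finitely many bases.
\end{proof}

Let $\Pi$ be the orthogonal projection onto $L$, and let $N$ be the matrix with columns $n_k$. The function $\chi$ is nonnegative and sublinear, and $\chi(n_k)=1$. Duality applied to the facet description of $P$ gives
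\begin{equation}\label{eq:chi-facets}
 \chi(z)=\chi(\Pi z)=\min\{\|Y\|_1:Y\ge0,\ NY=\Pi z\}.
\end{equation}
We call $\Pi X_t$ the \emph{workload}. The dual cone of $\Pi\R^I_+$ within $L$ is $\cK$, so the possible workloads form the cone
\[
 \cW:=\Pi\R^I_+=\{z\in L:v\cdot z\ge0\text{ for all }v\in\cV\}.
\]
In class A this cone is all of $L$.

For any decision sequence, feasible or not, define its \emph{loss} and its \emph{friction} by
\[
 \cL(x):=p^0\cdot X_T+\sum_{t:x_t\ne x^0_t}|V_t-\tau_{j_t}|,
 \qquad
 \cE(x):=\sum_{t:x_t\ne x^0_t}|V_t-\bar\tau_{j_t}|.
\]
Substituting the definition of $X_T$ gives
\[
 \sum_tV_tx_t=\sum_t\bigl[p^0\cdot R_t+(V_t-\tau_{j_t})^+\bigr]-\cL(x).
\]
Let $\cL^\star\ge0$ be the smallest loss of a feasible sequence. The regret of a feasible online sequence $x$ is then the expectation of the nonnegative variable $\cL(x)-\cL^\star$. On the support of $F_j$ we have $|V-\tau_j|=|\bar\tau_j-\tau_j|+|V-\bar\tau_j|$. Therefore, for any choice of write-offs,
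\begin{equation}\label{eq:book}
 \cL(x)=(\text{nominal cost of all moves made})+p^0\cdot X_T^{\rm b}+\cE(x).
\end{equation}

\begin{lemma}[Pathwise price inequality]\label{lem:price}
For each feasible $x$ there is a coordinatewise nondecreasing sequence $Y$ with $Y_0=0$ and $\Pi W_t+NY_t=\Pi X_t\in\cW$. It is adapted if $x$ is online. Its increments are bounded by $C$, and they vanish unless $x_t\ne x_t^0$ and $\Pi a_{j_t}\neq0$. For every $y\in P$,
\begin{equation}\label{eq:price}
 \cL(x)-\cE(x)\ \ge\ \|Y_T\|_1+\chi(-X_T)\ \ge\ -y\cdot W_T+\sum_k(1-n_k\cdot y)Y_{T,k}.
\end{equation}
\end{lemma}

\begin{proof}
Whenever $x$ makes a real move $\mu$, increase $Y$ by a fixed minimizer in \eqref{eq:chi-facets} for $z=g_\mu$. This increment has $\ell^1$-norm $\chi(g_\mu)\le c_\mu$. Also $\chi(-X_T)=\max_{p\in D}(p^0-p)\cdot X_T\le p^0\cdot X_T$. The first inequality now follows from \eqref{eq:book} with no write-offs. The second follows from $\chi(-X_T)\ge-y\cdot(W_T+NY_T)$.
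\end{proof}

\subsection{Repairs and acceptance windows}\label{subsec:repair}

Let $\dfc(x):=\max_{t,i}(-X_{t,i})^+$ be the largest deficit of $x$ over all $m$ resources.

\begin{lemma}[Repair]\label{lem:repair}
Let $x'$ accept in period $t$ exactly when $x_t=1$ and its own stock suffices. Then $x'$ is feasible, it is online if $x$ is, and $\cL(x')\le\cL(x)+C(1+\dfc(x))$.
\end{lemma}

\begin{proof}
Let $t$ be the last period in which a request is dropped for lack of resource $i$. Then $X'_{t,i}<\max_ja_{ji}$. The difference $X'_{t,i}-X_{t,i}$ is the total amount of resource $i$ asked for by the requests dropped so far. Each request dropped for lack of $i$ contributes at least the smallest positive $a_{ji}$. So there are at most $C(1+\dfc(x))$ such requests. Sum over $i$ and use that rewards are bounded.
\end{proof}

The \emph{$\pi$-window} of a real move of type $j$ is an event of probability $\pi$: the request has type $j$, and its reward lies in an interval adjacent to $\bar\tau_j$. The interval is above $\bar\tau_j$ for a rejection and below it for an acceptance. Windows of distinct moves are disjoint. By Assumption~\ref{ass:edge}, a move made in its $\pi$-window has friction at most $C\pi^\theta$.

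Our policies use only windows with $\pi\le\bar\pi$, for a small constant $\bar\pi$. We choose $\bar\pi$ so that each slack resource still has positive drift if every acceptance move is made whenever its $\bar\pi$-window occurs. The slack deficits of our policies are then dominated by the all-time maxima of random walks with bounded steps and negative drift. In particular, they have bounded second moments.

\subsection{The least control}\label{subsec:least}

Let $w_0=0,w_1,\ldots,w_T$ be a path in $L$. A sequence $Y$ is \emph{admissible for $w$} if it is nondecreasing, $Y_0=0$, and $w_t+NY_t\in\cW$ for all $t$. Using \eqref{eq:chi-facets}, fix $Y^+\ge0$ with $NY^+=\Pi\1$. Then $v\cdot NY^+=1$ for all $v\in\cV$.

\begin{lemma}[Least control]\label{lem:least}
In classes A and B there is an admissible sequence $Y^w$ such that $Y_t^w$ depends only on $w_0,\ldots,w_t$, and any sequence admissible up to time $t$ dominates $Y^w$ up to time $t$. For $t\le t'$,
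\begin{equation}\label{eq:least}
 \|Y^w_t\|_1\le C\max_{u\le t,\,v\in\cV}(-v\cdot w_u)^+,\qquad
 \|Y^w_{t'}-Y^w_t\|_1\le C\max_{t\le u\le t'}|w_u-w_t|.
\end{equation}
Among admissible sequences, $Y^w$ minimizes $\|Y_T\|_1+\chi(-w_T-NY_T)$. In class A, $Y^w=0$.
\end{lemma}

\begin{proof}
Each constraint $v\cdot(w_t+NY)\ge0$ has exactly one positive coefficient, at the exit $k$ of $v$. Suppose $Y$ and $Y'$ satisfy it and $Y_k\le Y'_k$. Their coordinatewise minimum agrees with $Y$ at $k$ and is no larger elsewhere, so it also satisfies the constraint. The closed set $\{Y\ge Y^w_{t-1}:w_t+NY\in\cW\}$ is therefore closed under minima. It is nonempty, since we may add a large multiple of $Y^+$. Its point of smallest $\ell^1$-norm is thus its least element, and we take this as $Y_t^w$. Domination follows by induction.

For the first bound, compare with $Y^+$ times the running maximum in that bound. For the second, continue from time $t$ with $Y_t^w+Y^+\max_{t\le u\le t'}|w_u-w_t|$, which is admissible because $|v|\le1$. Finally, the objective is nondecreasing in $Y_T$, since $\chi$ is sublinear and $\chi(n_k)=1$.
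\end{proof}

In classes A and B, define
\[
 Z^w_t:=w_t+NY^w_t,\qquad \Gamma(w):=\|Y^w_T\|_1+\chi(-Z^w_T).
\]
Lemmas~\ref{lem:price} and~\ref{lem:least} give the benchmark bound
\begin{equation}\label{eq:benchmark}
 \cL^\star\ge\Gamma(\Pi W).
\end{equation}

\section{Upper bounds in classes A and B}\label{sec:upper}

In this section the instance is in class A or B. The policy has two parameters. One is a buffer $b\in[(\log T)^2,\sqrt T]$. The other is a deterministic path $q$ in $L$, called the \emph{bet}, which satisfies
\begin{equation}\label{eq:bet}
 q_0=0,\qquad |\Delta q_t|\le\sqrt{(\log T)/T}.
\end{equation}
The upper bounds use $q=0$; nonzero bets are needed in Section~\ref{sec:lowerB}. All constants here are uniform in $b$ and $q$. Put $w:=\Pi W+q$ and $Z:=Z^w$.

\subsection{Target inventory}\label{subsec:target}

The value $\Gamma(w)$ corresponds to spending all surplus workload at time $T$. The following coordinates let us spend it gradually at the same nominal cost.

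\begin{lemma}[Conic coordinates]\label{lem:fan}
There are finitely many $z_e\in\cW$ and Lipschitz functions $\alpha_e:\cW\to\R_+$ with $\alpha_e(0)=0$ such that
\[
 z=\sum_e\alpha_e(z)z_e,\qquad \chi(-z)=\sum_e\alpha_e(z)\chi(-z_e)\qquad(z\in\cW).
\]
There is also a Lipschitz map $\Lambda:L\to\R^I_+$ with $\Lambda(0)=0$ and $\Pi\Lambda(z)=z$ for $z\in\cW$.
\end{lemma}

\begin{proof}
Cut $L$ by the hyperplanes orthogonal to the elements of $\cV$, to the differences of vertices of $P$, and to a basis of $L$. The resulting cones inside $\cW$ form a fan of pointed cones, and $\chi(-\cdot)$ is linear on each. Take a simplicial refinement with ray generators $z_e$. Let $\alpha_e(z)$ be the coefficient of $z_e$ in a cone containing $z$, or zero if $z_e$ is not a generator of that cone. These coefficients agree on common faces. They are continuous and piecewise linear on a convex set, hence Lipschitz.

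Choose $\hat z_e\in\R^I_+$ with $\Pi\hat z_e=z_e$, and set $\Lambda(z):=\sum_e\alpha_e(z)\hat z_e$ on $\cW$. Extend $\Lambda$ to $L$ by the nearest-point projection onto $\cW$.
\end{proof}

For a constant $K$ chosen below, define
\begin{align*}
 h_t&:=K\sqrt{(T-t)\log T},&
 B_e(t)&:=\max_{u\le t}\bigl(\alpha_e(Z_u)-h_u\bigr)^+,\\
 \widetilde Z_t&:=Z_t-\sum_eB_e(t)z_e,&
 M_t&:=\min\Bigl\{\sqrt t,\ \sqrt{T-t},\ \min_{v\in\cV}v\cdot Z_t\Bigr\},
\end{align*}
where an empty minimum is $+\infty$. Here $B_e(t)$ is the surplus already spent along $z_e$, and $M_t$ is a margin to be held in every critical resource. The target inventory, the target control, and the tolerance are
\[
 \bar X_t:=\Lambda(\widetilde Z_t-M_t\Pi\1)+M_t\1,\qquad
 \bar U_t:=\bar X_t-W_t,\qquad
 \zeta_t:=\min\Bigl\{b+M_t,\sqrt{\tfrac{T-t}{\log T}}\Bigr\}.
\]
These processes are adapted, $\bar U_0=0$, and $\bar X_t\ge M_t\1$. Let $\cG$ be the event that
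\[
 |W_{t'}-W_t|\le K_0\sqrt{(t'-t)\log T}\qquad\text{for all }0\le t<t'\le T .
\]
By Hoeffding's inequality we can fix $K_0$ so that $\Prob(\cG)\ge1-T^{-2}$.

\begin{lemma}[Target bounds]\label{lem:target}
For a sufficiently large constant $K$, on $\cG$ we have $|\bar X_t|\le Ch_t$ for all $t$, and
\begin{equation}\label{eq:target-cost}
 \sum_t\chi(\Delta\bar U_t)\le\sum_t\chi(\Delta q_t)+\Gamma(w).
\end{equation}
On every path, $S_t:=(\bar U_t,\zeta_t)$ satisfies, for $t<t+\ell\le T$,
\begin{equation}\label{eq:regular}
 |S_{t+\ell}-S_t|\le C\Bigl(\max_{u\le\ell}|W_{t+u}-W_t|+\sqrt\ell+\frac{\ell}{\zeta_t}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:least} and \eqref{eq:bet}, we can choose $K$ so that $|\alpha_e(Z_t)-\alpha_e(Z_u)|\le h_u/2$ on $\cG$ whenever $u\le t$. Since $h$ is decreasing, this gives
\[
 (\alpha_e(Z_t)-h_t)^+\le B_e(t)\le(\alpha_e(Z_t)-h_t/2)^+ .
\]
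Thus $B_e(T)=\alpha_e(Z_T)$. Also, the coefficient $\alpha_e(Z_t)-B_e(t)$ of $z_e$ in $\widetilde Z_t$ lies between $\min\{\alpha_e(Z_t),h_t/2\}$ and $h_t$. The upper estimate gives $|\bar X_t|\le Ch_t$. Since $v\cdot z_e\ge0$ for all $e$, the lower estimate gives
\[
 v\cdot\widetilde Z_t\ge\min\{v\cdot Z_t,\,ch_t\}\ge M_t\qquad(v\in\cV).
\]
Hence $\widetilde Z_t-M_t\Pi\1\in\cW$ and $\Pi\bar X_t=\widetilde Z_t$. It follows that
\[
 \Pi\bar U_t=q_t+NY^w_t-\sum_eB_e(t)z_e .
\]
Both $Y^w$ and $B_e$ are nondecreasing, so sublinearity and Lemma~\ref{lem:fan} give \eqref{eq:target-cost}.

For \eqref{eq:regular}, consider $\ell$ periods starting at $t$. The paths $q$ and $h$ change by at most $C\ell\sqrt{(\log T)/(T-t)}\le C\ell/\zeta_t$. The square roots in $M$ and $\zeta$ change by at most $\sqrt\ell$. The change in $Z$ is controlled by \eqref{eq:least}. The change in $B_e$ is at most the largest change in $\alpha_e(Z)-h$. All remaining maps are Lipschitz.
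\end{proof}

\subsection{Tracking the target}\label{subsec:tracking}

For a constant $K_1$ chosen in the next proof, put
\[
 T_1:=T-\lceil K_1^2(\log T)^3\rceil,\qquad Q:=\sum_{t<T_1}\zeta_t^{-1-\theta}.
\]
For $t\le T_1$ we have $K_1\log T\le\zeta_t\le\sqrt T$.

\begin{lemma}[Tracking]\label{lem:tracking}
There are a feasible online sequence $x$, an event $\cG'\subset\cG$ with $\Prob(\cG')\ge1-2T^{-2}$, and a variable $\cR_1\ge0$ with $\E\cR_1^2\le CT^\gamma(T^\gamma+\E Q)$, such that on $\cG'$
\[
 \cL(x)\le\sum_t\chi(\Delta\bar U_t)+C(b+T^\gamma+Q)+\cR_1 .
\]
\end{lemma}

\begin{proof}
Freeze $S$ at time $T_1$. By \eqref{eq:regular}, its one-step increments are bounded. Hoeffding's maximal inequality and \eqref{eq:regular} also give, for every stopping time $t\le T_1$,
\begin{equation}\label{eq:tail}
 \Prob\Bigl(\max_{u\le\ell}|S_{t+u}-S_t|\ge d\Bigm|\cF_t\Bigr)\le C_1e^{-c_1d^2/\ell}
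 \qquad\text{if }d\ge C_1\ell/\zeta_t .
\end{equation}
The term $\sqrt\ell$ in \eqref{eq:regular} is absorbed into the prefactor. These constants do not depend on $K_1$.

\emph{Step 1: stages and orders.} Fix a small constant $\eta\le1/4$. Let $t_0:=0$. Let $t_{s+1}$ be the first $t>t_s$ with $|S_t-S_{t_s}|\ge\eta\zeta_{t_s}$, or $T_1$ if that comes first. Stage $s$ consists of the periods in $(t_s,t_{s+1}]$. Within it, write $\zeta:=\zeta_{t_s}$. Since increments are bounded, throughout the stage
\begin{equation}\label{eq:stage}
 |S_t-S_{t_s}|\le2\eta\zeta,\qquad \zeta/2\le\zeta_t\le2\zeta .
\end{equation}

At the start of stage $s\ge1$, the policy adds $\omega(\bar U_{t_s}-\bar U_{t_{s-1}})$ to a cumulative order of moves. Write-offs are made at once. A real move is \emph{outstanding} while it has been made fewer times than the integer part of its cumulative order. By Lemma~\ref{lem:dual} and \eqref{eq:stage}, a new order adds at most $C(\eta\zeta+1)$ outstanding moves. This is at most $\zeta$ if $\eta$ is small.

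A stage \emph{fails} if it ends before $T_1$ with a move outstanding. After a failure, and after $T_1$, the policy follows the baseline.

\emph{Step 2: executing an order.} Put $\pi_r:=\min\{8^r/\zeta,\bar\pi\}$, and let $r^*$ be the first $r\ge0$ with $\pi_r=\bar\pi$. Each stage starts at level $0$. At level $r$, an outstanding move is made whenever its $\pi_r$-window occurs. Otherwise the baseline is followed. Level $r<r^*$ gives way to level $r+1$ once $S$ has moved by $\eta\zeta2^{-r-3}$ from its position at the start of the level. Level $r^*$ lasts until the stage ends.

The total displacement during the levels $r<r^*$ is at most $\eta\zeta/4+Cr^*\le\eta\zeta/2$, because $r^*=O(\log\zeta)$. So a stage that ends before $T_1$ reaches level $r^*$, and $S$ moves by at least $\eta\zeta/2$ during that level.

Let $\ell_r:=\lceil2\zeta/\pi_r\rceil$. In the $\ell_r$ periods after level $r$ starts, every $\pi_r$-window occurs at least $\zeta$ times, except with conditional probability $Ce^{-\zeta/4}$. Outside this exception, a level can end with a move outstanding only if it ends within $\ell_r$ periods.

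For $r<r^*$, apply \eqref{eq:tail} with $\ell=\ell_r\le3\zeta^28^{-r}$ and $d=\eta\zeta2^{-r-3}$. Its condition holds once $r$ exceeds a constant, and smaller $r$ are covered by increasing $C$. Since $2^r\le\zeta$, we get
\begin{equation}\label{eq:level}
 \Prob(\text{level }r+1\text{ starts with a move outstanding}\mid\cF_{t_s})\le Ce^{-c2^r}.
\end{equation}
For $r=r^*$, use $\ell_r\le C\zeta$ and $d=\eta\zeta/2$. The stage then fails with conditional probability at most $Ce^{-c\zeta}$. Choose $K_1$ so that this is at most $T^{-3}$. Let $\cG'$ be the event that $\cG$ holds and no stage fails.

\emph{Step 3: friction.} Let $\cE_s$ be the friction incurred in stage $s$. If the last move of the stage is made at level $r$, then $\cE_s\le C\zeta\pi_r^\theta\le C8^r\zeta^{1-\theta}$. By \eqref{eq:level},
\[
 \E[\cE_s^2\mid\cF_{t_s}]\le C\zeta^{2-2\theta}.
\]
Let $J_s$ indicate that the stage lasts at least $c_2\zeta^2$ periods or ends at $T_1$. For small $c_2$, \eqref{eq:tail} gives $\E[J_s\mid\cF_{t_s}]\ge1/2$. For large $C_2$, the variable $\cE_s-C_2\zeta^{1-\theta}J_s$ therefore has nonpositive conditional mean. Since $\zeta^{1-\theta}\le T^\gamma$, its conditional variance is at most $CT^\gamma\E[\zeta^{1-\theta}J_s\mid\cF_{t_s}]$. Moreover, \eqref{eq:stage} gives
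\[
 \sum_s\zeta_{t_s}^{1-\theta}J_s\le CQ+T^\gamma,
\]
where the last term accounts for the final stage. The total friction is thus at most $C(Q+T^\gamma)$ plus a martingale whose second moment is at most $CT^\gamma(\E Q+T^\gamma)$.

\emph{Step 4: deficit and loss.} Work on $\cG'$. During stage $s$, the cumulative order has net displacement $\bar U_{t_s}$. Its unexecuted part has size at most $C(\eta\zeta+1)$. By \eqref{eq:stage}, for small $\eta$,
\[
 |X^{\rm b}_t-\bar X_t|\le2\eta\zeta+C(\eta\zeta+1)\le\zeta_t\qquad(t\le T_1).
\]
Hence $X_t\ge(M_t-\zeta_t)\1\ge-b\1$ up to time $T_1$. From then on, Lemma~\ref{lem:target} and the definition of $\cG$ give $|X_t^{\rm b}|\le Ch_{T_1}\le C(\log T)^2\le Cb$.

The nominal cost of the moves is at most $\sum_s\chi(\bar U_{t_s}-\bar U_{t_{s-1}})\le\sum_t\chi(\Delta\bar U_t)$. Apply \eqref{eq:book}, and repair the sequence using Lemma~\ref{lem:repair}. Finally, let $\cR_1$ be the absolute value of the martingale in Step 3 plus a constant times the largest slack deficit.
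\end{proof}

\subsection{The upper bounds}\label{subsec:upper}

\begin{proposition}[Loss with a bet]\label{prop:bet}
In classes A and B, for every $b\in[(\log T)^2,\sqrt T]$ and every $q$ satisfying \eqref{eq:bet}, there is a feasible online sequence $x$ such that, with $w=\Pi W+q$,
\[
 \cL(x)\le\sum_t\chi(\Delta q_t)+\Gamma(w)+C\bigl(b+G+b^{-\theta}\|Y^w_T\|_1\bigr)+\cR .
\]
Here $\cR\ge0$ and $\E\cR\le C\bigl[T^\gamma(G+b^{-\theta}\E\|Y^w_T\|_1)\bigr]^{1/2}$.
\end{proposition}

\begin{proof}
Put $Q_v:=\sum_{t<T}(b+v\cdot Z_t)^{-1-\theta}$. Since $\sum_{s\le T}((\log T)/s)^{(1+\theta)/2}\le CG$, the definition of $\zeta_t$ gives $Q\le CG+\sum_{v\in\cV}Q_v$. Bound each $Q_v$ by Lemma~\ref{lem:occupation}, and insert the result and \eqref{eq:target-cost} into Lemma~\ref{lem:tracking}. Outside $\cG'$, use $\cL(x)\le CT$. Collect the remainders of the two lemmas and the term $CT\1_{(\cG')^c}$ in $\cR$. Cauchy--Schwarz gives the bound on $\E\cR$.
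\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
Under Assumption~\ref{ass:edge}, every instance in class A has $\Reg(T)=O(G_\beta(T))$. Under Assumptions~\ref{ass:edge} and~\ref{ass:noise}, every instance in class B has $\Reg(T)=O(T^{(\beta+1)/(2\beta+4)})$.
\end{theorem}

\begin{proof}
Take $q=0$ in Proposition~\ref{prop:bet} and subtract \eqref{eq:benchmark}. In class A we have $Y^w=0$, and we choose $b=(\log T)^2$. In class B, \eqref{eq:least} and Doob's inequality give $\E\|Y_T^w\|_1\le C\sqrt T$. We choose $b=T^\nu$, for which $b^{-\theta}\sqrt T=b$.
\end{proof}

\section{The lower bound in class B}\label{sec:lowerB}

\subsection{A costly exit}\label{subsec:costly}

Using a facet more than the least control does is not always harmful, because that facet may be needed later to spend surplus. We first find an exit whose overuse can be penalized.

\begin{lemma}[Costly exit]\label{lem:costly}
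In class B there are $v\in\cV$ with exit $k$, a point $z^\dagger$ interior to $\cW$ in $L$, and a vertex $y^\dagger$ of $P$, such that $n_k\cdot y^\dagger<0$ and $\chi(-z)=-y^\dagger\cdot z$ for all $z$ near $z^\dagger$.
\end{lemma}

\begin{proof}
Let $z^*:=\sum Y^+_kn_k$, where the sum is over facets that are exits for some element of $\cV$. Every omitted normal has nonpositive inner product with all of $\cV$. Hence $v\cdot z^*\ge1$ for all $v\in\cV$. In particular $z^*$ is nonzero and interior to $\cW$, and $\min_{y\in P}y\cdot z^*<0$.

Choose $z^\dagger$ close to $z^*$ so that $y\cdot z^\dagger$ has a unique minimizer $y^\dagger$ on $P$. If $z^\dagger$ is close enough, it is interior to $\cW$ and $y^\dagger\cdot z^*<0$. Some exit $k$ then has $n_k\cdot y^\dagger<0$.
\end{proof}

Every extreme ray of the pointed polyhedral cone $\cK$ is exposed. So for each $v\in\cV$ there is $z^\circ\in L$ with
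\begin{equation}\label{eq:exposed}
 v\cdot z^\circ=0,\qquad v'\cdot z^\circ>0\quad\text{for all }v'\in\cV\setminus\{v\}.
\end{equation}

\subsection{The lower bound}\label{subsec:lowerB}

\begin{theorem}[Intermediate lower bound]\label{thm:lowerB}
Under Assumptions~\ref{ass:edge} and~\ref{ass:noise}, every instance in class B has $\Reg(T)=\Omega(T^{(\beta+1)/(2\beta+4)})$.
\end{theorem}

\begin{proof}
Take $v,k,z^\dagger,y^\dagger$ from Lemma~\ref{lem:costly} and $z^\circ$ from \eqref{eq:exposed}. Write $Y^*$, $Z$ and $\Gamma$ for $Y^w$, $Z^w$ and $\Gamma(w)$ with $w=\Pi W$. Put $H:=\lfloor T/4\rfloor$ and $b:=T^\nu$. Fix a feasible online sequence $x$, and let $Y$ be given by Lemma~\ref{lem:price}. Then $Y\ge Y^*$. A large constant $A$ is chosen in Step 2, and a small $\delta>0$ is chosen last.

\emph{Step 1: moving away from all shortages.} Let $z^1:=Az^\circ+n_k$, which is interior to $\cW$ for large $A$. Let $\cA_1$ be the event that
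\[
 \bigl|\Pi W_t-\sqrt T\min\{t/H,1\}z^1\bigr|\le\delta\sqrt T\qquad(0\le t\le2H).
\]
Its probability is bounded below by Lemma~\ref{lem:tube}. On $\cA_1$, \eqref{eq:least} gives $\|Y_H^*\|_1\le C\delta\sqrt T$. For small $\delta$, keeping the control constant on $[H,2H]$ is admissible. So $Y^*$ is constant there, and $|Z_t-\sqrt Tz^1|\le C\delta\sqrt T$ on that interval.

\emph{Step 2: a single shortage.} For $2H\le t\le3H$, define
\[
 \Sigma_t:=-\frac{v\cdot(W_t-W_{2H})}{v\cdot n_k},\qquad
 h:=\frac{v\cdot Z_{2H}}{v\cdot n_k},\qquad
 u_t:=\Bigl(\max_{2H\le t'\le t}\Sigma_{t'}-h\Bigr)^+ .
\]
On $\cA_1$ we have $0\le h\le2\sqrt T$. Since $k$ is the only exit for $v$, the constraint $v\cdot Z_t\ge0$ forces $Y^*_{t,k}\ge Y^*_{2H,k}+u_t$. Thus $\tilde u_t:=Y_{t,k}-Y^*_{2H,k}$ is adapted, nondecreasing, and at least $u_t$.

Apply Lemma~\ref{lem:alternative} conditionally on $\cF_{2H}$. On $\cA_1$, with conditional probability at least $c_0$, one of the following holds:
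\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $\tilde u_{3H}\ge u_{3H}+b/8$;
\item $\tilde u$ grows by at least $b/2$ on each of at least $c_0\sqrt T/b$ disjoint intervals of length at most $b^2$.
\end{enumerate}
The constant $c_0$ does not depend on $A$, $\delta$, or $x$. By Donsker's theorem we can fix $A_0$ and $\eps>0$ so that, with probability at least $1-c_0/2$,
\begin{equation}\label{eq:typical}
 \max_{2H\le t\le3H}|W_t-W_{2H}|\le A_0\sqrt T,\qquad
 \max_{2H\le t\le3H}\Sigma_t-\Sigma_{3H}\ge\eps\sqrt T .
\end{equation}
Let $\cA_2$ be the event that \eqref{eq:typical} holds together with (i) or (ii). Then $\Prob(\cA_2\mid\cA_1)\ge c_0/2$. On $\cA_2$ we have $u_{3H}\le A_1\sqrt T$, where $A_1:=A_0/(v\cdot n_k)$.

By \eqref{eq:exposed}, we can now choose $A$, independently of small $\delta$, so that on $\cA_1\cap\cA_2$
\begin{equation}\label{eq:others}
 v'\cdot(\Pi W_t+NY_H^*+u\,n_k)\ge\sqrt T
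\end{equation}
for all $v'\in\cV\setminus\{v\}$, all $t\in[H,3H]$, and all $u\in[0,A_1\sqrt T]$. The continuation $Y_H^*+u_t\ee_k$ is then admissible on $[2H,3H]$. By minimality and the lower bound on $Y^*_{t,k}$ above, it equals $Y_t^*$. Furthermore,
\[
 v\cdot Z_{3H}=(v\cdot n_k)(h+u_{3H}-\Sigma_{3H})\ge(v\cdot n_k)\eps\sqrt T.
\]
So $Z_{3H}/\sqrt T$ lies in a fixed compact subset of the interior of $\cW$.

\emph{Step 3: the online loss.} Let $\cA_3$ be the event that $Z_{3H}+\Pi(W_t-W_{3H})$ stays in $\cW$ on $[3H,T]$ and ends at a point $z$ with $\chi(-z)=-y^\dagger\cdot z$. Apply Lemma~\ref{lem:tube} to the segment from $Z_{3H}/\sqrt T$ to $z^\dagger$. It shows that $\Prob(\cA_3\mid\cF_{3H})\ge c$ on $\cA_1\cap\cA_2$.

On $\cA_1\cap\cA_2\cap\cA_3$ we have $Y_T^*=Y_{3H}^*$ and
\[
 \Gamma=-y^\dagger\cdot W_T+\sum_{k'}(1-n_{k'}\cdot y^\dagger)Y^*_{T,k'}.
\]
Subtract this from \eqref{eq:price} with $y=y^\dagger$. All the coefficients $1-n_{k'}\cdot y^\dagger$ are nonnegative, and the one at $k$ exceeds one. Since $Y\ge Y^*$,
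\begin{equation}\label{eq:excess}
 \cL(x)\ge\Gamma+(\tilde u_{3H}-u_{3H})+\cE(x).
\end{equation}

By Lemma~\ref{lem:price}, each interval in (ii) contains at least $2c_3b$ real moves on types with $\Pi a_j\ne0$, for some constant $c_3$. Call a period \emph{cheap} if $\Pi a_{j_t}\ne0$ and $|V_t-\bar\tau_{j_t}|\le c_4b^{-\theta}$. By the upper bound in Assumption~\ref{ass:edge}, we can choose $c_4$ so that a period is cheap with probability at most $c_3/(2b)$.

Let $\cA_4$ be the event that every interval in $[0,T]$ of length at most $b^2$ contains at most $c_3b$ cheap periods. Chernoff's inequality gives $\Prob(\cA_4^c)\le Te^{-cb}$. On $\cA_4$, each interval in (ii) has friction at least $c_3c_4b^{1-\theta}$. Thus (ii) implies $\cE(x)\ge c\,b^{-\theta}\sqrt T=cb$.

Put $\cA:=\cA_1\cap\dots\cap\cA_4$. Then $\Prob(\cA)\ge c(\delta)>0$ uniformly in $x$. Under either (i) or (ii), \eqref{eq:excess} gives
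\begin{equation}\label{eq:online-lower}
 \cL(x)\ge\Gamma+c_*T^\nu\qquad\text{on }\cA,
\end{equation}
where $c_*>0$ does not depend on $\delta$.

\emph{Step 4: the prophet's loss.} For each multiple $u$ of $\delta\sqrt T$ in $[0,A_1\sqrt T]$, define a bet $q^u$. It is zero until time $H$, grows linearly to $un_k$ on $[H,2H]$, and is constant afterwards. The number of bets is bounded in $T$, and each satisfies \eqref{eq:bet} for large $T$. Apply Proposition~\ref{prop:bet} to each bet with buffer $\delta^{2\nu}T^\nu$, and call the remainders $\cR_u$. By \eqref{eq:least}, for fixed $\delta$,
\[
 \E\sum_u\cR_u=O(T^{(\gamma+\nu)/2})=o(T^\nu).
\]

On $\cA$, consider the bet with $u\le u_{3H}<u+\delta\sqrt T$, and put $w:=\Pi W+q^u$. Define
\[
 Y'_t:=Y^*_t\quad(t\le2H),\qquad
 Y'_t:=Y_H^*+(u_{\min\{t,3H\}}-u)^+\ee_k\quad(t>2H).
\]
We check that $Y'$ is admissible for $w$. The point $w_t+NY'_t$ equals $Z_t$ when $t\le H$ or $t\ge3H$. In between, it equals $Z_t$ plus a nonnegative multiple of $n_k$, so it satisfies the constraint for $v$. It also has the form covered by \eqref{eq:others}, so it satisfies the other constraints.

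Lemma~\ref{lem:least} now gives $\|Y_T^w\|_1\le\|Y'_T\|_1\le C\delta\sqrt T$ and
\[
 \sum_t\chi(\Delta q_t^u)+\Gamma(w)\le u+\|Y'_T\|_1+\chi(-Z_T)=\Gamma .
\]
All the betting policies are feasible, so $\cL^\star$ is at most the loss of this one. Using $1-2\nu\theta=2\nu$, we obtain
\begin{equation}\label{eq:prophet-upper}
 \cL^\star\le\Gamma+C_*\delta^{2\nu}T^\nu+CG+\sum_u\cR_u\qquad\text{on }\cA,
\end{equation}
where $C_*$ does not depend on $\delta$.

Choose $\delta$ with $C_*\delta^{2\nu}\le c_*/2$. Since $\cL(x)\ge\cL^\star$ everywhere, \eqref{eq:online-lower} and \eqref{eq:prophet-upper} give
\[
 \E[\cL(x)-\cL^\star]\ge\tfrac12c_*c(\delta)T^\nu-o(T^\nu),
\]
uniformly over feasible online $x$.
\end{proof}

Example~\ref{ex:secretary} gives the following special case of Theorems~\ref{thm:upper} and~\ref{thm:lowerB}.

\begin{corollary}[Paced multi-secretary problem]\label{cor:secretary}
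Let the value distribution be atomless, with support equal to two disjoint compact intervals in $[0,\infty)$. Let $q\in(0,1)$ be the mass of the upper interval. Suppose the mass within distance $\eps$ of each edge of the gap is of order $\eps^{\beta+1}$, where $\beta\ge0$. If at most $\lfloor qt\rfloor$ values may be accepted by each time $t$, then $\Reg(T)=\Theta(T^{(\beta+1)/(2\beta+4)})$. For two uniform components, the order is $T^{1/4}$.
\end{corollary}

\section{The square-root rate in class C}\label{sec:C}

When a direction has two exits, a shortage can be met in two ways. The policy must act before it knows which is cheaper.

\begin{theorem}[Square-root rate]\label{thm:C}
Under Assumptions~\ref{ass:edge} and~\ref{ass:noise}, every instance in class C has $\Reg(T)=\Theta(\sqrt T)$.
\end{theorem}

\begin{proof}
The baseline has $\E\cL(x^0)=\E[p^0\cdot W_T]=0$. Since $\kappa\ge0$, it also has $\E\dfc(x^0)\le C\sqrt T$. Lemma~\ref{lem:repair} and $\cL^\star\ge0$ give the upper bound.

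For the lower bound, let $v\in\cV$ have distinct exits, labeled $1$ and $2$. Put $A_l:=1/(v\cdot n_l)$ for $l=1,2$. With $z^\circ$ as in \eqref{eq:exposed}, let $z:=Az^\circ-v/|v|^2$. Then $v\cdot z=-1$, and for large $A$ both points $z+A_ln_l$ lie in $\cW$.

Choose paths $\phi_1,\phi_2$ in the space $\mathcal H$ of Lemma~\ref{lem:tube} that start at zero, are linear on each half of $[0,1]$, agree on the first half, and satisfy
\[
 \Pi\phi_l(1/2)=z,\qquad \Pi\phi_l(1)=-A_ln_l .
\]
Let $\mathcal B_l$ be the event that $|W_t-\sqrt T\phi_l(t/T)|\le3\delta\sqrt T$ for all $t\le T$.

\emph{The prophet's loss.} Let $\psi_l$ be the path in $\R^I_+$ that goes linearly from zero to a point with projection $z+A_ln_l$ at time $1/2$, and then linearly back to zero. The displacements $d_1,d_2$ of $\psi_l-\phi_l$ over the two halves satisfy $\Pi d_1=A_ln_l$ and $\Pi d_2=0$. Hence $\chi(d_1)+\chi(d_2)=A_l$.

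In half $i$ of the horizon, make each real move $\mu$ whenever its window of probability $2\omega_\mu(d_i)/\sqrt T$ occurs. Make write-offs deterministically at the corresponding rates. By Doob's inequality, the expected maximal deviation of the move counts from their means is $O(T^{1/4})$. The expected friction is $O(T^\gamma)$.

On $\mathcal B_l$, up to these deviations and rounding, the book inventory stays within $3\delta\sqrt T$ of $\sqrt T\psi_l(t/T)\ge0$. Equation~\eqref{eq:book} and Lemma~\ref{lem:repair} give
\[
 \cL^\star\le(A_l+C\delta)\sqrt T+\cR_l\quad\text{on }\mathcal B_l,\qquad \cR_l\ge0,\quad\E\cR_l=o(\sqrt T).
\]

\emph{The online loss.} Fix a feasible online $x$, and take $Y$ from Lemma~\ref{lem:price}. Let $t_1:=\lfloor T/2\rfloor$ and $\delta\le1/4$. With probability at least $c(\delta)$, the walk stays within $\delta\sqrt T$ of the common scaled path up to $t_1$. The constraint $v\cdot X_{t_1}\ge0$ then forces $\|Y_{t_1}\|_1\ge c\sqrt T$. Hence there is an $\cF_{t_1}$-measurable $l\in\{1,2\}$ with $\sum_{k\ne l}Y_{t_1,k}\ge c\sqrt T/2$. By Lemma~\ref{lem:tube}, $\mathcal B_l$ then occurs with conditional probability at least $c(\delta)$.

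Apply \eqref{eq:price} with a fixed $y$ in the relative interior of facet $l$. There $n_l\cdot y=1$ and $n_k\cdot y<1$ for $k\ne l$. On the event just described,
\[
 \cL(x)\ge(A_l-C\delta+c')\sqrt T,
\]
where $c'>0$ does not depend on $\delta$. Take $\delta$ small, subtract the bound on $\cL^\star$, and use $\cL(x)\ge\cL^\star$ elsewhere.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For bounded reward densities and noise satisfying Assumption~\ref{ass:noise}, polylogarithmic regret survives replenishment exactly when no optimal price vector dominates another. All other such instances have regret of order $T^{1/4}$ or $T^{1/2}$. The intermediate rate has two causes: the gap makes unnecessary rejections expensive, and the continuous rewards make hurried rejections expensive.

The results concern a fixed, known instance, and the constants are not uniform over instances. In class A we prove only an upper bound, and we do not distinguish $\log T$ from $(\log T)^2$. Instances outside class A that violate Assumption~\ref{ass:noise} are not classified.

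\appendix
\section{Random-walk estimates}\label{app:walk}

\subsection{Tubes}

\begin{lemma}[Tube probabilities]\label{lem:tube}
Let $\mathcal H\subset\R^I$ be the range of the covariance matrix of $\xi_1$. Then $\Pi\mathcal H=L$. Given $\delta>0$ and a family of continuous paths $\phi:[0,1]\to\mathcal H$ with $\phi(0)=0$ that is compact in the uniform norm, there is $c>0$ such that
\[
 \Prob\Bigl(\max_{t\le T}|W_t-\sqrt T\phi(t/T)|\le\delta\sqrt T\Bigr)\ge c
\]
for all large $T$ and all paths in the family.
\end{lemma}

\begin{proof}
A vector $y\in L$ orthogonal to $\Pi\mathcal H$ is orthogonal to $\mathcal H$, so $\Var(y\cdot\xi_1)=0$. Assumption~\ref{ass:noise} gives $y=0$. For a single path, the probability bound follows from Donsker's theorem and the full support of nondegenerate Brownian motion on $\mathcal H$. A finite $\delta/2$-net handles a compact family.
\end{proof}

A path in $L$ can be lifted to $\mathcal H$ by a fixed linear right inverse of $\Pi|_{\mathcal H}$. The same bound therefore holds for $\Pi W$ and paths in $L$.

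\subsection{Time spent near a shortage}

\begin{lemma}[Occupation bound]\label{lem:occupation}
In the setting of Section~\ref{sec:upper}, let $v\in\cV$ and $Q_v:=\sum_{t<T}(b+v\cdot Z_t)^{-1-\theta}$. Then
\[
 Q_v\le C\bigl(G+b^{-\theta}\|Y^w_T\|_1\bigr)+\mathcal M,
\]
where $\E\mathcal M=0$ and $\E\mathcal M^2\le CT^\gamma(G+b^{-\theta}\E\|Y^w_T\|_1)$.
\end{lemma}

\begin{proof}
Put $z_t:=b+v\cdot Z_t\ge b$, $\sigma^2:=\Var(v\cdot\xi_1)>0$, and $f(z):=\int_b^zu^{-\theta}\dd u$. The increment of $z_t$ is the sum of the bounded terms $v\cdot\xi_{t+1}$, $v\cdot\Delta q_{t+1}$ and $v\cdot N\Delta Y^w_{t+1}$. Since $b$ is large, we have $0<f'\le2z_t^{-\theta}$ and $f''\le-\frac\theta2z_t^{-1-\theta}$ within a bounded distance of $z_t$. Expanding to second order in the first term gives
\[
 f(z_{t+1})-f(z_t)\le z_t^{-\theta}\,v\cdot\xi_{t+1}-\frac\theta4z_t^{-1-\theta}(v\cdot\xi_{t+1})^2
 +2z_t^{-\theta}|\Delta q_{t+1}|+Cb^{-\theta}\|\Delta Y^w_{t+1}\|_1 .
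\]
By Young's inequality,
\[
 2z_t^{-\theta}|\Delta q_{t+1}|\le\frac{\theta\sigma^2}8z_t^{-1-\theta}+C|\Delta q_{t+1}|^{1+\theta},
\]
and \eqref{eq:bet} gives $\sum_t|\Delta q_t|^{1+\theta}\le G$.

Sum over $t$, using $f(z_T)\ge0=f(z_0)$. This yields the stated inequality, with $\mathcal M$ a constant multiple of
\[
 \sum_{t<T}\Bigl[z_t^{-\theta}\,v\cdot\xi_{t+1}-\frac\theta4z_t^{-1-\theta}\bigl((v\cdot\xi_{t+1})^2-\sigma^2\bigr)\Bigr].
\]
The summands are martingale differences, so $\E Q_v\le C(G+b^{-\theta}\E\|Y_T^w\|_1)$. Considering the cases $z\le\sqrt T$ and $z>\sqrt T$ shows that $z^{-2\theta}\le T^\gamma z^{-1-\theta}+T^{-\theta}$. Hence
\[
 \E\mathcal M^2\le C\sum_{t<T}\E z_t^{-2\theta}\le C(T^\gamma\E Q_v+T^{2\gamma}),
\]
and $T^\gamma\le G$ completes the proof.
\end{proof}

\subsection{Staying above a running maximum}

\begin{lemma}[Overshoot or bursts]\label{lem:alternative}
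Let $\Sigma$ be a random walk from zero, adapted to a filtration $(\cF_t)$, whose steps are independent of the past, bounded, centered, and of positive variance. Fix $\nu\in(0,1/2)$. Let $H:=\lfloor T/4\rfloor$, $b:=T^\nu$, $0\le h\le2\sqrt T$, and $u_t:=(\max_{t'\le t}\Sigma_{t'}-h)^+$. There is $c_0>0$, depending only on the step law, such that the following holds for all large $T$, uniformly in $h$. If $\tilde u$ is adapted and nondecreasing with $\tilde u\ge u$ on $[0,H]$, then with probability at least $c_0$ either
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $\tilde u_H\ge u_H+b/8$, or
\item $\tilde u$ grows by at least $b/2$ on each of at least $c_0\sqrt T/b$ disjoint subintervals of $(0,H]$ of length at most $b^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J:=\lfloor\sqrt T/b\rfloor$, and let $\sigma_i$ be the first time at which $u_t\ge ib$. The central limit theorem gives
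\[
 \Prob(\sigma_J\le H/2)\ge\Prob\bigl(\Sigma_{\lfloor H/2\rfloor}\ge3\sqrt T\bigr)\ge c_1 .
\]
Call an index $i\in\{1,\ldots,J\}$ with $\sigma_i\le H/2$ \emph{covered} if $\tilde u_{\sigma_i}\ge(i+\frac12)b$, and \emph{uncovered} otherwise. For at least one of these two kinds, the probability of having $J/2$ or more indices of that kind is at least $c_1/2$.

Suppose first that this holds for covered indices. By optional stopping, the walk falls by $\sqrt T$ before rising by more than $b/4$ with probability at least $cb/\sqrt T$. With probability bounded below, it then rises by less than $\sqrt T$ throughout the next $H$ steps. Thus, conditionally on $\cF_{\sigma_i}$, the walk stays at or below $\Sigma_{\sigma_i}+b/4$ for $H$ more steps with probability at least $c_2/J$.

Let $E_i$ be the event that this happens and $i$ is covered. Since the steps are bounded, on $E_i$ we have $ib\le u_H\le(i+\frac38)b$. So the events $E_i$ are disjoint, and each implies (i). Their total probability is at least
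\[
 \frac{c_2}J\,\E\#\{\text{covered indices}\}\ge\frac{c_1c_2}4 .
\]

Suppose instead that the bound holds for uncovered indices. Call $i$ \emph{quick} if $\sigma_{i+1}-\sigma_i\le b^2$. By the central limit theorem, this has conditional probability at least $c_3$ given $\cF_{\sigma_i}$. The martingale
\[
 \sum_{i\le J}\1\{i\text{ uncovered}\}\bigl(\1\{i\text{ quick}\}-\Prob(i\text{ quick}\mid\cF_{\sigma_i})\bigr)
\]
has variance at most $J$, and $J\to\infty$. By Chebyshev's inequality, with probability at least $c_1/4$ there are at least $c_3J/4$ indices that are both uncovered and quick. For each of them, $\sigma_{i+1}\le H/2+b^2\le H$ and
\[
 \tilde u_{\sigma_{i+1}}-\tilde u_{\sigma_i}\ge(i+1)b-(i+\tfrac12)b=b/2 .
\]
The intervals $(\sigma_i,\sigma_{i+1}]$ are disjoint, which gives (ii).
\end{proof}

\end{document}
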